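# WHEN IMPLICIT AVERAGING OVERFITS: SHARP WORST-CASE RISK EXPONENTS FOR SCHEDULE-FREE SGD ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With fresh data at every step, Schedule-Free SGD (SF-SGD) attains the optimal convex learning rate for every momentum parameter $\beta$. We show that this fails when training data are reused. We consider convex, smooth, Lipschitz losses, a population minimizer of bounded norm, independently drawn mini-batches, and a constant step size at most the inverse smoothness constant. For the original uniform averaging and $\beta<1$, we determine the worst-case excess population risk as a function of the sample size $n$, batch size, step size, and horizon. Wherever the risk is below a constant, our bounds match up to logarithms and an arbitrarily small loss in one exponent. Two thresholds appear. Above $\beta=1/2$, the influence of one example can grow superlinearly, with sharp exponent $\beta/(1-\beta)$. Above $\beta=3/5$, no predetermined step size and horizon attain the rate $n^{-1/2}$ at large batch sizes. For $\beta=0.9$, the best full-batch rate is $n^{-2/19+o(1)}$. With batch size one and step size $n^{-1/2}$, constant excess risk can occur after $n^{1/18+o(1)}$ epochs, whereas averaged SGD tolerates $o(n^{1/2})$ epochs. The hard instances have dimension $O(n)$ and depend on the hyperparameters. In contrast, a constant averaging coefficient with a proportionally small step size attains $O(n^{-1/2})$ at a random evaluation point, for every $\beta$ and every batch size.

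## 1 INTRODUCTION

Stochastic Gradient Descent (SGD) is usually run for many passes over a finite training set and then judged on unseen data. For smooth convex losses, algorithmic stability justifies this practice. A gradient step never increases the distance between two runs, so the influence of one example grows at most linearly in time (Bousquet & Elisseeff, 2002; Hardt et al., 2016).

Schedule-Free SGD (Defazio et al., 2024), shown in Algorithm 1, replaces learning-rate decay with an average that feeds back into training. Its *evaluation point* $x_t$ is the output, and its *gradient-location point* $y_t$ is where gradients are computed. We call $c_t=1/(t+1)$ *uniform averaging* and $c_t=c$ *constant averaging*. Uniform averaging with $\beta=0$ is ordinary averaged SGD. A common choice in practice is $\beta=0.9$.

> **Algorithm 1** Schedule-Free SGD (Defazio et al., 2024)
>
> **Require:** $x_0=z_0=0$, step size $\eta$, batch size $b$, momentum parameter $\beta$, coefficients $c_t$, horizon $T$
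>
> **for** $t=0,\dots,T-1$ **do**
>
> $\quad y_t:=(1-\beta)z_t+\beta x_t$
>
> $\quad z_{t+1}:=z_t-\eta\nabla f_{B_t}(y_t)$
>
> $\quad x_{t+1}:=(1-c_{t+1})x_t+c_{t+1}z_{t+1}$
>
> **return** $x_T$

Anonymous (2027) proved stationarity guarantees for constant averaging and compared the two rules experimentally. On CIFAR-100, test accuracy under constant averaging varied less with $\beta$, while uniform averaging did best at the smallest $\beta$ tested. Bounds on training gradients cannot address such differences. They raise a basic question: **can the averaging rule and $\beta$ change how well SF-SGD generalizes?** We show that they can, by polynomial factors, even on smooth convex losses, and we identify the exponents.

### 1.1 Previous Works

Table 1 lists the closest results.

**Table 1:** Generalization results for convex Lipschitz losses. Our rows use tuned $\eta$ and $T$ under Assumption 1.

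| Ref. | Method | Smooth | Data reuse | Result |
|---|---|---|---|---|
| Defazio et al. (2024) | SF-SGD, uniform | Not needed | No | Risk $O(n^{-1/2})$ for all $\beta$ |
| Hardt et al. (2016) | SGD | Yes | Yes | Generalization gap $O(\eta T/n)$ |
| Attia & Koren (2021) | Nesterov | Yes | Yes | Exponential instability |
| Lei et al. (2026) | Constant momentum | Yes | Yes | Stability upper bounds |
| Amir et al. (2021) | Full-batch GD | No | Yes | Risk lower bounds |
| Ours | SF-SGD, uniform, $b=n$, $\eta\le1$ | Yes | Yes | Risk $n^{-\min\{1/2,\;2(1-\beta)/(1+\beta)\}+o(1)}$, tight |
| Ours | SF-SGD, constant, $\eta\le c/2$ | Yes | Yes | Time-averaged risk $O(n^{-1/2})$ for all $\beta,b$ |

**Schedule-Free Methods.** The convex guarantee of Defazio et al. (2024) controls the population risk when every sample is fresh. When samples are reused, it controls only the training loss. Ahn et al. (2025), Chae & Kim (2026), and Anonymous (2027) study nonconvex stationarity. Song et al. (2025) showed that uniform averaging weights past gradient locations by a power law with exponent $\beta/(1-\beta)$. We find that the same number governs sensitivity to the data.

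**Stability.** Attia & Koren (2021) made Nesterov's method unstable by using a slope to carry the iterates through regions of prescribed curvature. The clock coordinate in our construction develops that idea. Instability alone does not imply a large risk, and our results exhibit a range of $\beta$ where the two separate. Lei et al. (2026) proved stability for constant-momentum methods, which is closely related to our constant-averaging bound. Our upper bounds use squared sensitivity and the self-bounding property, following Lei & Ying (2020).

**Risk Lower Bounds.** Feldman (2016) constructed overfitting empirical minimizers from nearly orthogonal vectors. Amir et al. (2021), Livni (2024), Schliserman et al. (2025), and Vansover-Hager et al. (2025) steer gradient methods toward such points. We borrow the nearly orthogonal directions and the idea of recording the sample in the iterate. Those steering arguments rely on nonsmooth losses. For smooth losses, the known lower bounds for SGD have order $1/(\eta T)+\eta T/n$ (Zhang et al., 2023). Our main new ingredient is a smooth convex function on which implicit averaging magnifies a tiny record of the sample until it causes overfitting.

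### 1.2 Contributions

All results are under Assumption 1.

(1) For uniform averaging, $\beta<1$, and $\eta\le1$, we prove upper and lower bounds on the worst-case population risk with matching exponents, for every batch size (Theorem 1). To our knowledge, these are the first multi-pass risk bounds for this method.

(2) We deduce that tuning attains the minimax rate at every batch size if and only if $\beta\le3/5$. For larger $\beta$, we find the exponent of the batch size at which this fails (Corollary 1). For batch size one and $\eta=n^{-1/2}$, we find the exponent of the number of epochs needed to overfit (Corollary 2).

(3) For constant averaging with $\eta\le c/2$, we prove a time-averaged risk bound that does not depend on $\beta$ (Theorem 2).

## 2 PROBLEM SETTING AND PRELIMINARIES

Write $[n]:=\{1,\dots,n\}$. The training set $S=(\xi_1,\dots,\xi_n)$, with $n\ge2$, consists of independent samples from an unknown distribution. The population risk is $F(x):=\mathbb E_\xi[\ell(x;\xi)]$ for $x\in\mathbb R^d$. The batches $B_t$ are uniformly random $b$-element subsets of $[n]$, independent of one another and of $S$. We set $f_B(x):=|B|^{-1}\sum_{i\in B}\ell(x;\xi_i)$. Thus $b=1$ is sampling with replacement, and $b=n$ is full-batch training.

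**Assumption 1.**
*(A1) Each $\ell(\cdot;\xi)$ is convex and $1$-smooth, meaning that its gradient is $1$-Lipschitz.*
*(A2) $\|\nabla\ell(x;\xi)\|\le1$ for all $x$ and $\xi$.*
*(A3) $F$ has a minimizer $x^\star$ with $\|x^\star\|\le1$.*

The minimax excess risk on this class has order $n^{-1/2}$ (Nemirovski & Yudin, 1983). For uniform averaging, define
$$\mathcal R=\mathcal R_\beta(n,b,\eta,T):=\sup\{\mathbb E[F(x_T)]-F(x^\star)\},$$
where the supremum is over all dimensions, losses, and distributions satisfying Assumption 1. We use the notation
$$\theta:=\frac\beta{1-\beta},\qquad E_0:=\frac1{\eta T}+\frac\eta b+\frac{\eta T}n,\qquad t_0:=\max\Big\{\frac1\eta,\frac nb\Big\},\qquad H:=\max\Big\{1,\frac T{t_0}\Big\}.$$
The ratio $T/t_0$ is the smaller of $\eta T$ and the number of epochs. Subscripts on constants show what they depend on.

## 3 MAIN RESULT

Run Algorithm 1 with the same batches on two training sets that differ only in example $i$. We measure the distance between the runs with the Lyapunov function
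$$V_t:=\|y_t-y_t'\|^2+\beta\|x_t-x_t'\|^2. \tag{1}$$
The weight $\beta$ cancels the leading cross term. This gives the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $\beta\in[0,1)$, $\eta\le1$, and $\eta T\ge1$. Under Assumption 1, uniform averaging satisfies*
$$\|x_T-x_T'\|\le C_\beta\frac\eta b\sum_{t<T:\;i\in B_t}\Big(\frac T{\max\{t,1/\eta\}}\Big)^{\theta}.$$

The usual stability argument bounds the risk by the average of this distance over all examples. That is too weak here. The next proposition shows that only the *square* of the distance matters, and that half of the examples may be ignored. The proof is in Appendix A.3.

**Proposition 1.** *In the setting of Lemma 1, let $I\subset[n]$ and $\varepsilon_1,\dots,\varepsilon_n$ depend only on the batches. Suppose that $|I|\ge n/2$ and that replacing example $i\in I$ always moves $x_T$ by at most $\varepsilon_i$. Then*
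$$\mathbb E[F(x_T)]-F(x^\star)\le20E_0+\frac2n\,\mathbb E\sum_{i\in I}\varepsilon_i^2.$$

Our main theorem combines these statements and shows that the resulting exponent is sharp. The proof is in Appendices A.4 and A.5.

**Theorem 1** (Risk of SF-SGD with uniform averaging)**.** *Let $\beta\in[0,1)$, $b\in[n]$, and $\eta T\ge1$.*

*(i) If $\eta\le1$, then*
$$\mathcal R\le C_\beta\Big\{E_0+\Big(\frac{\eta T}n\Big)^2\Phi^2\Big\},\qquad \Phi:=\begin{cases}1&(\beta<1/2),\\1+\log H&(\beta=1/2),\\H^{\theta-1}&(\beta>1/2).\end{cases}$$

*(ii) For every $\eta>0$, we have $\mathcal R\ge E_0/C$ with an absolute constant $C$. If $\beta>1/2$, then for every $\alpha\in(1,\theta)$ we also have*
$$\mathcal R\ge\frac1{C_{\alpha,\beta}}\min\Big\{1,\Big(\frac{\eta T}n\Big)^2\Big(\frac H{\log 2n}\Big)^{2(\alpha-1)}\Big\}.$$
*Instances of dimension at most $C_{\alpha,\beta}\,n$ suffice for this bound.*

The following two consequences are proved in Appendix A.6.

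**Corollary 1** (Best predetermined tuning)**.** *Let $\mathcal R^*:=\inf_{\eta\in(0,1],\,T\ge1}\mathcal R$.*

*(i) If $\beta\le3/5$, then $\mathcal R^*=\Theta_\beta(n^{-1/2})$ for every $b\in[n]$.*

*(ii) If $3/5<\beta<1$, then for every $\epsilon>0$ and $b\in[n]$,*
$$\frac{n^{-1/2}+n^{-\epsilon}r}{C_{\beta,\epsilon}}\le\mathcal R^*\le C_\beta(n^{-1/2}+r),\qquad r:=\Big(\frac{b^{2\beta-1}}{n^\beta}\Big)^{2/(1+\beta)}.$$

The term $r$ exceeds $n^{-1/2}$ exactly when $b>n^{(3\beta-1)/(8\beta-4)}$. At $b=n$, it equals $n^{-2(1-\beta)/(1+\beta)}$.

**Corollary 2** (Epochs until overfitting)**.** *Fix $\beta\in[0,1)$ and $k>0$. Take $b=1$, $\eta=n^{-1/2}$, and $T=\lceil n^{1+k}\rceil$, and set $k^*:=1/(2\max\{1,\theta\})$. As $n\to\infty$, we have $\mathcal R\to0$ if $k<k^*$, and $\liminf\mathcal R>0$ if $k>k^*$.*

Constant averaging has no such thresholds when the step size is small relative to $c$. The proof is in Appendix A.7.

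**Theorem 2** (Risk of SF-SGD with constant averaging)**.** *Let $c_t=c\in(0,1]$, $\eta\le c/2$, $\beta\in[0,1]$, and $b\in[n]$. Under Assumption 1, there is an absolute constant $C$ such that*
$$\frac1{T+1}\sum_{t=0}^T\mathbb E[F(x_t)]-F(x^\star)\le C\Big\{E_0+\Big(\frac{\eta T}n\Big)^2\Big\}.$$
*The choice $\eta=\frac c2\min\{1,b/\sqrt n\}$ and $T=\lceil\sqrt n/\eta\rceil$ makes this $O(n^{-1/2})$.*

For unit smoothness, the condition $\eta\le c/2$ covers the whole admissible range in Proposition 1 of Anonymous (2027). The time average in Theorem 2 does not cause the contrast with Theorem 1, because our lower bounds also hold for the time-averaged risk (Appendix A.5).

**Why are the thresholds $1/2$ and $3/5$?** Uniform averaging pushes $y_t$ away from $x_t$ at rate $\theta/t$. If curvature keeps rotating the difference between two runs, its average $x_t-x_t'$ stays small. The difference $y_t-y_t'$ then grows by a factor of about $1+\theta/t$ per step. This outpaces the linear growth for SGD when $\theta>1$, that is, when $\beta>1/2$.

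Reaching risk $n^{-1/2}$ requires $\eta T\approx\sqrt n$. At that time, the full-batch sensitivity is about $n^{\theta/2-1}$. By Proposition 1, the risk pays its square $n^{\theta-2}$. This exceeds $n^{-1/2}$ when $\theta>3/2$, that is, when $\beta>3/5$. Between the two thresholds, SF-SGD is polynomially less stable than gradient descent and still attains the optimal risk.

## 4 NUMERICAL VALUES OF THE EXPONENTS

We report no experiments. Table 2 evaluates the two corollaries at the thresholds and at the four values of $\beta$ tested by Anonymous (2027).

**Table 2:** Worst-case behavior of uniform averaging, up to factors $n^{o(1)}$.

| $\beta$ | Tuned full-batch risk | Largest batch with the optimal rate | Epochs until overfitting ($b=1$, $\eta=n^{-1/2}$) |
|---|---|---|---|
| $\le0.5$ | $n^{-1/2}$ | $n$ | $n^{1/2}$ |
| $0.6$ | $n^{-1/2}$ | $n$ | $n^{1/3}$ |
| $0.8$ | $n^{-2/9}$ | $n^{7/12}$ | $n^{1/8}$ |
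| $0.9$ | $n^{-2/19}$ | $n^{17/32}$ | $n^{1/18}$ |
| $0.95$ | $n^{-2/39}$ | $n^{37/72}$ | $n^{1/38}$ |
| $0.99$ | $n^{-2/199}$ | $n^{197/392}$ | $n^{1/198}$ |

The direction of this trend agrees with their experiments. Their networks are nonconvex, however, and we do not claim that the same mechanism operates there.

## 5 CONCLUSION AND FUTURE WORK

The momentum parameter does not affect the one-pass convex guarantee of SF-SGD. Under Assumption 1, it does determine the exponents of the worst-case risk once data are reused with uniform averaging. Constant averaging with $\eta\le c/2$ removes this dependence.

Our hard instances depend on $\eta$ and $T$, so they do not rule out tuning on a validation set. Other open questions are the endpoint $\alpha=\theta$ in Theorem 1, constant averaging with $\eta\gg c$, and whether the amplification occurs on natural data.

## 6 AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

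## REFERENCES

K. Ahn, G. Magakyan, and A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. *ICML*, 2025.

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. Understanding implicit averaging in Schedule-Free stochastic gradient descent. Under review at *ICLR*, 2027.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

J. Chae and D. Kim. Understanding Schedule-Free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167, 2026.

A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

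M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Y. Lei, Z. Wang, and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

M. Song, B. Baek, K. Ahn, and C. Yun. Through the river: Understanding the benefit of schedule-free methods for language model training. *NeurIPS*, 2025.

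A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. *ICML*, 2025.

P. Zhang, J. Teng, and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv preprint, 2023.

## A PROOFS

### A.1 Useful Lemmas

Both $x_t$ and $y_t$ are convex combinations of $z_0,\dots,z_t$. Under uniform averaging, $x_t$ is their mean. The identity
$$(1-\beta+\beta c_t)x_t=(1-\beta)(1-c_t)x_{t-1}+c_ty_t$$
shows that $x_t$ is also a convex combination of $y_0,\dots,y_t$. All these weights are deterministic.

We use three standard facts.

**(F1)** If $\varphi$ is convex and $1$-smooth, then $\langle\nabla\varphi(y)-\nabla\varphi(y'),y-y'\rangle\ge\|\nabla\varphi(y)-\nabla\varphi(y')\|^2$.

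**(F2)** If also $\min\varphi=\varphi(x^\star)=0$, then $\varphi(y)\le\langle\nabla\varphi(y),y-x^\star\rangle-\frac12\|\nabla\varphi(y)\|^2$ and $\|\nabla\varphi(y)\|^2\le2\varphi(y)$. The latter bound and smoothness give $\varphi(y')\le2\varphi(y)+\|y-y'\|^2$.

**(F3)** If $\Psi$ is convex and Lipschitz, its Moreau envelope $h(p):=\min_q\{\Psi(q)+\frac14\|p-q\|^2\}$ is convex, $\frac12$-smooth, and Lipschitz with the same constant. It has the same minimum and minimizers as $\Psi$. Moreover, $\nabla h(p)=g$ if and only if $g\in\partial\Psi(p-2g)$.

Define the centered losses
$$D_\xi(x):=\ell(x;\xi)-\ell(x^\star;\xi)-\langle\nabla\ell(x^\star;\xi),x-x^\star\rangle,\qquad D_S:=\frac1n\sum_{i=1}^nD_{\xi_i}.$$
Fact (F2) applies to both. Since $\nabla F(x^\star)=0$, we have $\mathbb E_\xi[D_\xi(x)]=F(x)-F(x^\star)$.

**Lemma 2.** *Under uniform averaging with $\eta\le1$, we have $\mathbb E[D_S(x_T)]\le5E_0$. Under constant averaging with $\eta\le c/2$, we have $\frac1{T+1}\sum_{t=0}^T\mathbb E[D_S(x_t)]\le5E_0$.*

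*Proof.* The first step is the online-to-batch argument of Defazio et al. (2024). Put $d_t:=\nabla D_S(y_t)$, $x_{-1}:=x_0$, $k_0:=0$, and $k_t:=(1-c_t)/c_t$ for $t\ge1$. Then $z_t-x_t=k_t(x_t-x_{t-1})$, and
$$\begin{aligned}D_S(x_t)+k_t\{D_S(x_t)-D_S(x_{t-1})\}&\le D_S(y_t)+\langle\nabla D_S(x_t),z_t-y_t\rangle\\&\le D_S(y_t)+\langle d_t,z_t-y_t\rangle\\&\le\langle d_t,z_t-x^\star\rangle-\tfrac12\|d_t\|^2.\end{aligned}\tag{2}$$
The first line uses convexity twice. The second uses monotonicity of the gradient and $z_t-y_t=\theta(y_t-x_t)$, and is an equality when $\beta=1$. The third is (F2).

Let $\zeta:=\nabla f_{[n]}(x^\star)$, so that $\mathbb E\|\zeta\|^2\le1/n$. Write $\mathbb E_t$ for expectation given $S$ and the earlier batches. The mini-batch gradient has conditional mean $d_t+\zeta$ and variance at most $1/b$. We apply $\|p-\eta\zeta\|^2\le\|p\|^2-2\eta\langle\zeta,p-\eta\zeta\rangle$ with $p=z_t-x^\star-\eta d_t$. Since $\eta\le1$, this gives
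$$\mathbb E_t\|z_{t+1}-x^\star\|^2\le\|z_t-x^\star\|^2-2\eta\{\langle d_t,z_t-x^\star\rangle-\tfrac12\|d_t\|^2\}-2\eta\,\mathbb E_t\langle\zeta,z_{t+1}-x^\star\rangle+\frac{\eta^2}b.$$

Run one extra step for the analysis, and define
$$R^2:=\max_{t\le T+1}\mathbb E\|z_t-x^\star\|^2,\qquad P:=2+\frac{\eta^2(T+1)}b,\qquad J:=\frac{\eta(T+1)}{\sqrt n}.$$
Under uniform averaging, the left side of (2) sums over $t\le j$ to $Q_j:=(j+1)D_S(x_j)$. Under constant averaging, put $Q_j:=\sum_{t\le j}D_S(x_t)$. The sum is then at least $Q_j-1/(2c)$, because $D_S(x_0)\le1/2$. In both cases, for $j\le T$,
$$\mathbb E\|z_{j+1}-x^\star\|^2+2\eta\,\mathbb E[Q_j]\le P+2JR.$$
Thus $R^2\le P+2JR$, which implies $R^2\le2P+4J^2$. Consequently $2\eta\,\mathbb E[Q_T]\le3P+5J^2$. Dividing by $2\eta(T+1)$ proves both claims. ∎

### A.2 Proof of Lemma 1

Let $X_t,Y_t,Z_t$ be the differences between the two runs. The difference of their gradients is $G_t+e_t$, where $G_t$ is computed with the first run's loss at both points. By (F1) and (A2),
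$$\langle G_t,Y_t\rangle\ge\|G_t\|^2,\qquad\|e_t\|\le\tfrac2b\mathbf 1\{i\in B_t\}.$$

Let $t_1:=\lceil1/\eta\rceil\le T$. Since $\|G_t\|\le\|Y_t\|\le\max_{j\le t}\|Z_j\|$, induction gives
$$\max_{t\le t_1}\|Z_t\|\le(1+\eta)^{t_1}\eta\sum_{t<t_1}\|e_t\|\le8\eta\sum_{t<t_1}\|e_t\|.\tag{3}$$

For a later step, drop the index $t$. Put $c:=1/(t+2)$, $\kappa:=c/(1-\beta)$, and $\mu:=\eta(1-\beta+\beta c)$. The updates are
$$Y^+=Y^\circ-\mu(G+e),\qquad X^+=X^\circ-\eta c(G+e),$$
where $Y^\circ:=Y+\beta\kappa(Y-X)$ and $X^\circ:=X+\kappa(Y-X)$. With $C$ depending only on $\beta$,
$$\|Y^\circ\|^2+\beta\|X^\circ\|^2=V+2\beta\kappa(\|Y\|^2-\|X\|^2)+\beta(1+\beta)\kappa^2\|Y-X\|^2\le(1+2\theta c+Cc^2)V.$$

Suppose first that $e=0$. The gradient adds
$$-2\langle G,\mu Y^\circ+\beta\eta cX^\circ\rangle+(\mu^2+\beta\eta^2c^2)\|G\|^2.$$
The vector $\mu Y^\circ+\beta\eta cX^\circ$ is within $C\eta c\sqrt V$ of $\mu Y$. Also $\mu^2+\beta\eta^2c^2\le3\mu/2$, because $\mu\le1$, $\beta\eta c\le\mu$, and $\eta c\le1/2$. Since $\mu\ge(1-\beta)\eta$, the added quantity is at most
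$$-\tfrac\mu2\|G\|^2+2C\eta c\|G\|\sqrt V\le C'c^2V.$$

Restoring $e$ by the triangle inequality gives
$$\sqrt{V_{t+1}}\le\Big(1+\frac\theta{t+2}+\frac C{(t+2)^2}\Big)\sqrt{V_t}+2\eta\|e_t\|.$$
The product of these factors from step $t\ge1$ up to any step before $T$ is at most $C(T/t)^\theta$. Unroll the recursion from $t_1$, insert (3), and use $\|X_T\|\le\max_{t\le T}\|Y_t\|$. ∎

### A.3 Proof of Proposition 1

Condition on the batches. Let $x_T^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy. It has the same law as $x_T$ and is independent of $\xi_i$. For every $i\in I$, (F2) therefore gives
$$\mathbb E[F(x_T)]-F(x^\star)=\mathbb E[D_{\xi_i}(x_T^{(i)})]\le2\,\mathbb E[D_{\xi_i}(x_T)]+\varepsilon_i^2.$$
Average over $i\in I$. Because all $D_{\xi_i}$ are nonnegative, their average over $I$ is at most $2D_S$. Taking expectation over the batches yields
$$\mathbb E[F(x_T)]-F(x^\star)\le4\,\mathbb E[D_S(x_T)]+\frac2n\,\mathbb E\sum_{i\in I}\varepsilon_i^2.\tag{4}$$
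Lemma 2 completes the proof. Note that (4) holds at every time and for either averaging rule. ∎

### A.4 A Convex Amplifier

The lower bound needs a trajectory that spirals outward even though, after a short start, the gradient never pushes it outward. We identify $\mathbb C$ with $\mathbb R^2$ and add one real coordinate that serves as a clock. In this subsection and in the lower bound below, $a:=1-\beta$, and constants depend only on $\alpha$ and $\beta$.

**Lemma 3.** *Let $\beta\in(1/2,1)$ and $\alpha\in(1,\theta)$. There are constants $M\ge4$, $C_1\ge1$, and $\rho_*\in(0,1]$ with the following property. Let $m,T$ be integers with $\min\{m,\eta m\}\ge M$ and $T\ge4m$. Let $\rho\in(0,\rho_*]$ and $\Lambda:=1/(16\eta T)$. Then there are affine functions $\psi_0,\dots,\psi_T$ on $\mathbb R\times\mathbb C$, with gradients $\Gamma_t=(\gamma_t,g_t)$ of norm at most $1/4$, that satisfy the statements below.*

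*Run Algorithm 1 with uniform averaging, using $\Gamma_t$ as the gradient at step $t$. Let $(u_t,Y_t)$ be its gradient locations and $X_t$ the complex part of its evaluation points. Put $p_t=(\hat u_t,\hat Y_t):=(u_t,Y_t)-2\Gamma_t$. For all $0\le k,t\le T$:*

*(a) $|Y_t|\le C_1\rho$. If $t\le m$, then $Y_t=g_t=0$. If $t\ge3m$, then $|X_t|=\rho(t/T)^\alpha$.*

*(b) $\psi_t(p_t)\ge\max\{\psi_k(p_t),-\Lambda\}$.*

*(c) $\psi_t(p_t)\ge\psi_k(\hat u_t,0)-C_1\rho^2(m/T)^{2\alpha}/(\eta m)$.*

*(d) Some $u^\star\in[0,1]$, independent of $k$, satisfies $\psi_k(u^\star,0)\le-\Lambda$.*

*Proof.* Write $\Delta$ for the forward difference in time.

**Step 1: the spiral.** For $s=\alpha+\mathrm i\Omega$, consider
$$q:=-\frac{s(1+s)}{1+as}=\frac{\theta-s}a-\frac\theta{a(1+as)}.$$
As $\Omega\to\infty$, we have $\operatorname{Re}q\to(\theta-\alpha)/a>0$. Fix $\Omega$ with $\operatorname{Re}q>0$. Also fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$. Define
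$$X_t:=\rho\,\chi(t/m)(t/T)^s,\quad Z_t:=(t+1)X_t-tX_{t-1},\quad Y_t:=aZ_t+\beta X_t,\quad g_t:=-\Delta Z_t/\eta,$$
with $X_t=0$ for $t\le0$. These sequences satisfy the recursion of Algorithm 1, and $Y_t=g_t=0$ for $t\le m$. Explicitly,
$$Y_t=X_t+at(X_t-X_{t-1}),\qquad-\eta g_t=(t+1)(X_{t+1}-2X_t+X_{t-1})+X_{t+1}-X_{t-1}.$$

Put $\rho_t:=\rho(t/T)^\alpha$. For $j\le3$, the $j$-th derivative of the function $t\mapsto X_t$ is $O(\rho_t/t^j)$. Since $\eta m\ge1$, there is a constant $C_0$, independent of $M$ and $\rho_*$, such that for $t\ge m$,
$$|Y_t|,|\hat Y_t|\le C_0\rho_t,\qquad|\Delta\hat Y_t|\le\frac{C_0\rho_t}t,\qquad|g_t|\le\frac{C_0\rho_t}{\eta t},\qquad|\Delta g_t|\le\frac{C_0\rho_t}{\eta t^2}.\tag{5}$$
For $t\ge4m$, Taylor expansion gives
$$\hat Y_t=\{1+as+O(1/M)\}X_t,\qquad\eta t\,g_t=\{q(1+as)+O(1/M)\}X_t.$$
Set $c_*:=\frac12|1+as|^2\operatorname{Re}q>0$. For large $M$,
$$\langle g_t,\hat Y_t\rangle\ge c_*\frac{\rho_t^2}{\eta t}\qquad(t\ge4m).\tag{6}$$

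**Step 2: the clock.** Set
$$\gamma_t:=-\frac1{8\eta T}\Big\{2-\Big(\frac{\max\{t,m\}}T\Big)^{\alpha-1}\Big\}.$$
The real coordinate of $z_t$ increases by between $1/(8T)$ and $1/(4T)$ per step, and its running mean also increases. Hence $0\le u_t\le1/4$ and $\Delta u_t\ge a/(8T)$.

For $t<m$, we have $\Delta\gamma_t=0$. For $m\le t<T$, the difference $\Delta\gamma_t$ lies between two positive constant multiples of $(t/T)^\alpha/(\eta t^2)$. In particular, it is $O(1/(MT))$. Since $\alpha>1$, we also have $\rho_t/t\le\rho/T$. Taking $M$ large and $\rho_*$ small in (5), we obtain $\|\Gamma_t\|\le1/4$ and
$$\Delta\hat u_t\ge\frac a{16T},\qquad|\Delta\hat Y_t|\le\tfrac12\Delta\hat u_t,\qquad|\Delta g_t|\le\Delta\gamma_t\qquad(0\le t<T).\tag{7}$$

**Step 3: the affine functions.** Define
$$\psi_0(u,w):=\gamma_0(u-\hat u_0),\qquad\psi_{j+1}(p):=\psi_j(p)+\langle\Delta\Gamma_j,p-p_j\rangle.$$
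Let $\mathcal J:=\{j:\min\{k,t\}\le j<\max\{k,t\}\}$. Telescoping and (7) give
$$\begin{aligned}\psi_t(p_t)-\psi_k(p_t)&=\sum_{j\in\mathcal J}\operatorname{sign}(t-j)\langle\Delta\Gamma_j,p_t-p_j\rangle\\&\ge\frac12\sum_{j\in\mathcal J}\Delta\gamma_j\,|\hat u_t-\hat u_j|\ge\sum_{j\in\mathcal J}|\Delta g_j|\frac{a|t-j|}{32T}\ge0.\end{aligned}\tag{8}$$
Moreover, $0\le\hat u_t-\hat u_0\le1/4$, so $\psi_0(p_t)\ge-\Lambda$. This proves (b).

For (d), take $u^\star:=\hat u_0+1/2$. It lies in $[0,1]$ because $\hat u_0=-2\gamma_0$. By (b) at $t=0$,
$$\psi_k(u^\star,0)=\psi_k(p_0)+\gamma_k/2\le\gamma_k/2\le-\Lambda.$$

**Step 4: comparison with the axis.** For $t\le m$, claim (c) follows from (b). Let $t>m$. Since $\psi_k(p_t)-\psi_k(\hat u_t,0)=\langle g_k,\hat Y_t\rangle$, inequality (8) yields
$$\psi_t(p_t)-\psi_k(\hat u_t,0)\ge\langle g_t,\hat Y_t\rangle+\sum_{j\in\mathcal J}|\Delta g_j|\Big(\frac{a|t-j|}{32T}-|\hat Y_t|\Big).$$
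We have $|\hat Y_t|\le C_0\rho_*t/T$. A summand can therefore be negative only when $|t-j|<\epsilon t$, where $\epsilon:=32C_0\rho_*/a$. Take $\rho_*$ small enough that $\epsilon\le1/2$.

There are at most $2\epsilon t+1$ such indices. By (5), each contributes at least $-C\rho_t^2/(\eta t^2)$, with $C$ independent of $M$ and $\rho_*$. Thus
$$\psi_t(p_t)-\psi_k(\hat u_t,0)\ge\langle g_t,\hat Y_t\rangle-C\Big(2\epsilon+\frac1M\Big)\frac{\rho_t^2}{\eta t}.$$
For $t\ge4m$, the right side is nonnegative by (6), once $\rho_*$ and $1/M$ are small enough. For $m<t<4m$, it is at least $-C_1\rho_m^2/(\eta m)$ by (5), for a suitable $C_1\ge\max\{1,C_0\}$. This proves (c), and (a) follows from Step 1. ∎

### A.5 Proof of Theorem 1

**Upper bound.** Let $I$ be the set of indices absent from the first $k:=\lfloor n/(2b)\rfloor$ batches. Then $|I|\ge n/2$. For $t\ge k$, we have $\max\{t,1/\eta\}\ge\frac14\max\{t,t_0\}$. By Lemma 1, we may therefore take
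$$\varepsilon_i:=C_\beta\frac\eta b\sum_{t<T}\mathbf 1\{i\in B_t\}\,\omega_t,\qquad\omega_t:=\max\Big\{1,\frac T{\max\{t,t_0\}}\Big\}^\theta.$$
Put $W:=\sum_{t<T}\omega_t$. For fixed $i$, the indicators are independent with mean $b/n$. Hence
$$\mathbb E[\varepsilon_i^2]\le C_\beta^2\Big\{\Big(\frac{\eta W}n\Big)^2+\frac{\eta^2\omega_0W}{bn}\Big\}.\tag{9}$$

If $T\le t_0$, then $W=T$, and the second term is at most $\eta T/n$. If $T>t_0$, then $W\ge t_0\omega_0\ge n\omega_0/b$, so the second term is at most the first. In this case, comparison with an integral gives
$$W\le3TH^{\theta-1}+T\int_{1/H}^1u^{-\theta}\,du\le C_\beta T\Phi.$$
Proposition 1 now proves (i).

**Lower bound: the three ordinary terms.** Let $\operatorname{hub}(v)$ equal $v^2/2$ for $|v|\le1$ and $|v|-1/2$ otherwise.

First take $\ell(v;\xi):=\lambda\operatorname{hub}(v-1)$ with $\lambda:=\min\{1,1/(2\eta T)\}$. All iterates lie in $[-1/2,1/2]$. For all $\eta$ and $T$, this gives
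$$\mathcal R\ge\tfrac1{16}\min\{1,1/(\eta T)\}.\tag{10}$$

Next let $\xi$ be a uniform sign and $\lambda:=1/(8\eta T)$. Take
$$\ell(v;\xi):=\frac{\xi v}2+\frac{\operatorname{hub}(2\lambda v)}{4\lambda}.$$
All iterates satisfy $|v|\le\eta T$, where the second term equals $\lambda v^2/2$. The batch means $\bar\xi_j$ satisfy, for deterministic weights $w_j$,
$$\mathbb E\Big(\sum_jw_j\bar\xi_j\Big)^2=\frac1n\Big(\sum_jw_j\Big)^2+\Big(\frac1b-\frac1n\Big)\sum_jw_j^2.$$
Let $U_t:=-\frac\eta2\sum_{j<t}\bar\xi_j$, and let $\nu$ be the $L^2$ norm of $U_T$. Each $U_t$ has norm at most $\nu$. In the mean of $U_0,\dots,U_T$, the weights sum to $T/2$ and their squares sum to at least $T/4$. That mean therefore has norm at least $\nu/2$.

Since $z_t-U_t=-\eta\lambda\sum_{j<t}y_j$, we get $\max_t\|z_t\|_{L^2}\le8\nu/7$ and $\|z_t-U_t\|_{L^2}\le\nu/7$. Thus $\|x_T\|_{L^2}\ge\nu/3$, and
$$\mathcal R\ge\frac{\lambda\nu^2}{18}=\frac1{576}\Big(\frac{\eta T}n+\frac\eta b-\frac\eta n\Big)\ge\frac1{1152}\Big(\frac{\eta T}n+\frac\eta b\Big).\tag{11}$$
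Together, (10) and (11) prove $\mathcal R\ge E_0/C$.

**Lower bound: the overfitting term.** Let $m:=\lceil\max\{M,40\}\,t_0\log2n\rceil$. If $T<4m$, then $H/\log2n$ is bounded by a constant, and (11) already implies the claim. Assume $T\ge4m$. Apply Lemma 3 with
$$N:=\Big\lceil\frac{8n}a\Big\rceil,\qquad\delta:=\frac1{4N},\qquad\rho:=\min\Big\{\rho_*,\frac{\delta\eta T}{\sqrt{2C_1}}\Big(\frac Tm\Big)^{\alpha-1}\Big\}.$$
The error term in Lemma 3(c) is then at most $\delta^2\eta m/2$.

*Step 1: one direction for each subset.* Put $\lambda:=1/(2C_1)$. There are real unit vectors $e_A$, indexed by $A\subset[N]$, in dimension $d_1=O(N)$, such that
$$0\le\langle e_A,e_{A'}\rangle\le\lambda\qquad(A\ne A').$$
To obtain them, draw independent random words of length $\lceil3N/\lambda^2\rceil$ over an alphabet of size $\lceil2/\lambda\rceil$. Encode each letter as a coordinate vector and normalize. The inner product of two words is their fraction of agreements. By Hoeffding's inequality, it exceeds $\lambda$ with probability at most $e^{-3N/2}<4^{-N}$. A union bound over pairs completes the argument.

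For $w\in\mathbb C^{d_1}$, write $w_A:=e_A^\top w\in\mathbb C$.

*Step 2: the instance.* Let $\xi$ be uniform on $[N]$. The parameter is $(u,w,v)\in\mathbb R\times\mathbb C^{d_1}\times\mathbb R^N$, which has dimension $O(n)$. Define
$$\Psi(u,w,v):=\max\Big\{-\Lambda,\ \max_{A\subset[N],\;k\le T}\Big[\psi_k(u,w_A)+\delta\sum_{j\in A}v_j\Big]\Big\}.$$
Let $h$ be its envelope from (F3). Prescribing gradients through such an envelope is the smooth convex interpolation device of Taylor et al. (2017).

Let $K_\xi$ be the convex hull of $\{\zeta e_A:A\ni\xi,\ \zeta\in\mathbb C,\ |\zeta|\le C_1\rho\}$. The loss is
$$\ell(u,w,v;\xi):=h(u,w,v)+\tfrac14\operatorname{hub}(\operatorname{dist}(w,K_\xi))+\Big(\delta\sum_{j=1}^Nv_j-\tfrac14v_\xi\Big).$$
The last term records the observed symbols in $v$. The first term reads this record and amplifies the corresponding direction. The middle term penalizes that direction on unseen symbols.

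All three terms are convex. Their smoothness constants are at most $\frac12,\frac14,0$, and their Lipschitz constants are at most $\frac12,\frac14,\frac14$. Thus (A1) and (A2) hold.

The last term has mean zero, and $h\ge-\Lambda$. By Lemma 3(d), the point $(u^\star,0,0)$ minimizes $F$ with value $-\Lambda$. Hence (A3) holds, and
$$F(u,w,v)-F(x^\star)\ge\tfrac14\,\mathbb E_\xi[\operatorname{hub}(\operatorname{dist}(w,K_\xi))].\tag{12}$$

*Step 3: a sampling event.* Let $\mathcal E$ be the event that, for all $m<t\le T$, each index occurs in at least $tb/(2n)$ of the first $t$ batches. By the Chernoff bound and $m\ge40(n/b)\log2n$,
$$\mathbb P(\mathcal E^c)\le n\sum_{t>m}e^{-tb/(8n)}\le8n^2e^{-mb/(8n)}\le\tfrac14.$$

*Step 4: the trajectory.* Let $A^*:=\{\xi_1,\dots,\xi_n\}$. We prove by induction that, on $\mathcal E$, for all $t<T$,
$$\nabla h(y_t)=(\gamma_t,\ g_te_{A^*},\ \delta\pi_t)\quad\text{for some }\pi_t\in[0,1]^N,\tag{13}$$
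and the middle term of every training loss has zero gradient at $y_t$.

Suppose this holds before step $t$. By linearity of the recursion, $y_t=(u_t,Y_te_{A^*},v_t)$. Lemma 3(a) gives $Y_te_{A^*}\in K_\xi$ for every $\xi\in A^*$. Thus the middle term has zero gradient at step $t$ too.

At each earlier step, coordinate $v_j$ of $z$ decreased by between $\delta\eta$ and $2\delta\eta$. It also increased by $\eta/(4b)$ for each occurrence of symbol $j$. The point $y_t$ gives weight at least $a$ to $z_t$, and $a/(8n)\ge4\delta$. Consequently, for $t>m$,
$$v_{t,j}\le-\tfrac12\delta\eta t\quad(j\notin A^*),\qquad v_{t,j}\ge\frac{a\eta t}{8n}-2\delta\eta t\ge2\delta\eta t\quad(j\in A^*).\tag{14}$$

First consider $t\le m$, so that $Y_t=g_t=0$. Let $\sigma(v):=\delta\sum_j\max\{v_j,0\}$. Applying (F3) to $\sigma$ gives $\pi_t\in[0,1]^N$ with $\delta\pi_t\in\partial\sigma(v_t-2\delta\pi_t)$. We have
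$$\Psi(u,w,v)\ge\psi_t(u,0)+\sigma(v)$$
everywhere. By Lemma 3(b), equality holds at $(\hat u_t,0,v_t-2\delta\pi_t)$. So $(\gamma_t,0,\delta\pi_t)$ is a subgradient of $\Psi$ there, and (F3) proves (13).

Now consider $t>m$. Let $\pi_t$ be the indicator vector of $A^*$ and $\hat v:=v_t-2\delta\pi_t$. By (F3), it suffices to show that the affine piece indexed by $(A^*,t)$ attains the maximum defining $\Psi$ at $(\hat u_t,\hat Y_te_{A^*},\hat v)$.

By (14) and $\eta t\ge2$, we have $\hat v_j\ge\delta\eta m/2$ on $A^*$ and $\hat v_j\le-\delta\eta m/2$ off $A^*$. Lemma 3(b) therefore handles the constant $-\Lambda$ and all pieces $(A^*,k)$.

For $A\ne A^*$, the term $\delta\sum_{j\in A}\hat v_j$ is smaller than its value for $A^*$ by at least $\delta^2\eta m/2$. Put $\lambda_A:=\langle e_A,e_{A^*}\rangle\in[0,1]$. By Lemma 3(b) and (c),
$$\psi_k(\hat u_t,\lambda_A\hat Y_t)=\lambda_A\psi_k(p_t)+(1-\lambda_A)\psi_k(\hat u_t,0)\le\psi_t(p_t)+\tfrac12\delta^2\eta m.$$
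Hence no piece exceeds $(A^*,t)$. This completes the induction.

*Step 5: the risk.* On $\mathcal E$, the $w$-component of $x_T$ is $X_Te_{A^*}$, with $|X_T|=\rho$. If $\xi\notin A^*$, every $w'\in K_\xi$ satisfies $|w'_{A^*}|\le\lambda C_1\rho=\rho/2$. Thus $\operatorname{dist}(X_Te_{A^*},K_\xi)\ge\rho/2$.

A fresh symbol lies outside $A^*$ with probability at least $7/8$. The excess risk is nonnegative off $\mathcal E$, so (12) gives
$$\mathcal R\ge\frac34\cdot\frac14\cdot\frac78\cdot\frac{\rho^2}8\ge\frac{\rho^2}{64}.$$
Since $\delta\ge a/(36n)$ and $T/m\ge H/(C\log2n)$, this proves (ii). ∎

**Remark on time averages.** Each instance has risk of the stated order at a constant fraction of the times $t\le T$. For (10), this holds at every time. For (11), repeat the calculation at any $t\ge T/2$. For the last instance, $|X_t|\ge3\rho/4$ when $t\ge(3/4)^{1/\alpha}T$, which leaves a distance of at least $\rho/4$ in Step 5.

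**Remark on stability.** When $b=n$, the event $\mathcal E$ always holds. For $T\ge4m$, neighboring training sets with different sets $A^*$ then have outputs at distance at least $\rho$. Thus the exponent $\theta$ in Lemma 1 cannot be reduced for any $\beta>1/2$.

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* For $\beta>1/2$, the quantity $r$ equals $(b^{2\theta-2}/n^{2\theta})^{1/(2\theta+1)}\le1$.

For the upper bounds, let $\tau:=\sqrt n$ if $\beta\le1/2$, and $\tau:=\min\{\sqrt n,1/r\}$ otherwise. Take $\eta:=\min\{1,b/\tau\}$ and $T:=\lceil\tau/\eta\rceil$. Then
$$\tau\le\eta T\le2\tau,\qquad E_0\le4/\tau,\qquad H\le2\max\{1,\tau b/n\}.$$
If $\beta\le1/2$, the last term of Theorem 1(i) is $O(\log^2(2n)/n)$. If $\beta>1/2$, it is $O((\tau/n)^2+\tau^{2\theta}r^{2\theta+1})$. In both cases it is $O(1/\tau)$. For $1/2<\beta\le3/5$, we also have $r\le n^{-2/(2\theta+1)}\le n^{-1/2}$. This proves both upper bounds.

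For the lower bounds, fix any $\eta\le1$ and $T$, and put $\tau:=\eta T$. Inequality (10) handles $\tau<1$. Otherwise $E_0\ge2/\sqrt n$ and $H\ge\tau b/n$. For $\beta>1/2$, Theorem 1(ii) bounds $\mathcal R$ below by a constant multiple of
$$\min\Big\{1,\ \frac1\tau+\tau^{2\alpha}\frac{(b/\log2n)^{2\alpha-2}}{n^{2\alpha}}\Big\}\ge\Big(\frac{(b/\log2n)^{2\alpha-2}}{n^{2\alpha}}\Big)^{1/(2\alpha+1)}.$$
For $\alpha$ close enough to $\theta$, this is at least $n^{-\epsilon}r/C_{\beta,\epsilon}$, uniformly in $b\in[n]$. ∎

*Proof of Corollary 2.* Here $t_0=n$, $H=\Theta(n^k)$, and $\eta T/n=\Theta(n^{k-1/2})$. The upper bound in Theorem 1 tends to zero when $2k\max\{1,\theta\}<1$. If $k>1/2$, use (11). If $\theta>1$ and $2k\theta>1$, apply Theorem 1(ii) with an $\alpha\in(1,\theta)$ satisfying $2k\alpha>1$. ∎

### A.7 Proof of Theorem 2

Use the differences $X,Y,Z,G,e$ from Appendix A.2, and put $U:=Z-X$. Then
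$$Z=Y+\beta U,\qquad Z^+=Z-\eta(G+e),\qquad U^+=(1-c)\{U-\eta(G+e)\}.$$
Suppose $e=0$. By (F1), Young's inequality, and convexity of the squared norm,
$$\|Z^+\|^2\le\|Z\|^2+c\|U\|^2-\Big(2\eta-\eta^2-\frac{\eta^2}c\Big)\|G\|^2,\qquad\|U^+\|^2\le(1-c)\|U\|^2+\frac{\eta^2}c\|G\|^2.$$
Since $\eta\le c/2$, the sum $\|Z\|^2+\|U\|^2$ does not increase. A nonzero $e$ adds at most $\sqrt2\,\eta\|e\|$ to its square root. Hence, for every $t\le T$,
$$\|X_t\|\le\max_{j\le t}\|Z_j\|\le\varepsilon_i:=\frac{2\sqrt2\,\eta}b\sum_{j<T}\mathbf 1\{i\in B_j\}.$$
As in (9), $\mathbb E[\varepsilon_i^2]\le8\{(\eta T/n)^2+\eta T/n\}$. Apply (4) at each time with $I=[n]$, average over time, and use Lemma 2. For the stated tuning, $\sqrt n\le\eta T\le2\sqrt n$ and $\eta/b\le n^{-1/2}$, which gives the rate. ∎
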